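# The Sample Complexity of Fairness through Distributional Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Taturyan, Laclau and Clémençon learn predictors whose prediction rate stays near a target when group proportions change. Their analysis uses smooth regression functions, but assumes no regularity in how the sensitive attribute depends on the features. We determine how far its rates can be improved. For $\beta$-Hölder functions in dimension $d$, let $q=d/\beta$. Their bound asks for about $(\varepsilon u)^{-(q+2)}$ observations to reach excess risk $\varepsilon$ under a fairness budget $u$. We show that the optimal number is of order $\varepsilon^{-q}u^{-(q-1)}$ for $q\ge3$, and $(\varepsilon u)^{-2}$ for $q<2$. The lower bounds hold for all learners, in their model and against their mixture benchmark. The upper bounds hold for every distribution and against the best feasible Hölder predictor. For this stronger problem, the remaining range has complexity $\varepsilon^{-q}u^{-2}$ up to logarithms. When $q\ge3$, learners with smooth output need a factor of order $1/u$ more data, and every optimal learner must let a single training point move its prediction by order $\varepsilon$.

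## 1 Introduction

Taturyan, Laclau and Clémençon [14] express group fairness as stability of a prediction rate under resampling of the protected groups. They enforce it by mixing regression functions fitted under different group weights. Their risk guarantee needs only that these regression functions can be estimated. The conditional law of the sensitive attribute given the features may be arbitrarily rough, even though the attribute is unavailable at prediction time.

The resulting rate is slow. With constant predictors in the dictionary, the leading term of their risk bound is of order $\rho_N/u$. Here $u$ is the budget on the unfairness gap, and $\rho_N=\tilde O(N^{-\beta/(2\beta+d)})$ is the regression error. Excess risk $\varepsilon$ is thus guaranteed from about $(\varepsilon u)^{-(q+2)}$ observations, where $q=d/\beta$. The guarantee also concerns a linearized surrogate, and the authors ask for an end-to-end treatment of the original problem.

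In this article we ask what any learner can achieve under the same assumptions. The answer changes form twice: its dependence on accuracy changes at $d=2\beta$, and its dependence on the fairness budget changes at $d=3\beta$.

**Contributions.** We define the sample complexity of both the original problem and the mixture problem (Section 2). We prove lower bounds for arbitrary learners, and stronger ones for learners that are smooth or algorithmically stable (Section 3). We then solve the original problem over a Hölder ball by a convex program that improves on uniform convergence (Section 4). The table summarizes the sample sizes. Proofs are in the Supplementary Material.

| | $q<2$ | $2<q<3$ | $q\ge3$ |
|---|---|---|---|
| Upper bound from [14], up to logarithms | $(\varepsilon u)^{-(q+2)}$ | $(\varepsilon u)^{-(q+2)}$ | $(\varepsilon u)^{-(q+2)}$ |
| Upper bound by uniform convergence | $(\varepsilon u)^{-2}$ | $(\varepsilon u)^{-q}$ | $(\varepsilon u)^{-q}$ |
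| **Upper bound, both problems** | $(\varepsilon u)^{-2}$ | $\varepsilon^{-q}u^{-2}$ | $\varepsilon^{-q}u^{-(q-1)}$ |
| **Lower bound, original problem** | $(\varepsilon u)^{-2}$ | $\varepsilon^{-q}u^{-2}/\log(1/\varepsilon)$ | $\varepsilon^{-q}u^{-(q-1)}$ |
| **Lower bound, mixture problem** | $(\varepsilon u)^{-2}$ | $(\varepsilon u)^{-2}+\varepsilon^{-q}u^{-(q-1)}$ | $\varepsilon^{-q}u^{-(q-1)}$ |

**Related works.** Constrained empirical risk minimization is usually analysed by uniform convergence [1, 5], with a tightened constraint when exact feasibility is required [12]. Applied to a Hölder ball, this gives the second row of the table, which is the best earlier guarantee we know under our assumptions. Minimax rates for fair classification are known in the aware setting [15] and in the unaware setting [9]. The latter work identifies a Lagrange multiplier of order $1/u$, which also appears in our constructions. It competes with the Bayes-optimal fair rule, so its bounds depend on how well the sensitive attribute can be regressed on the features.

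The closest statistical result is due to Rakhlin, Sridharan and Tsybakov [11]. For unconstrained, misspecified regression with entropy exponent $q>2$, they prove a regret upper bound $n^{-1/q}$ and a lower bound $n^{-1/(q-1)}$. The exponent $q-1$ thus already occurs there. At a fixed budget we prove the larger lower bound $n^{-1/q}$, in a well-specified model whose unconstrained rate is $n^{-2/(q+2)}$.

Several of our tools have precedents. Aligned bumps in two unknown functions are standard in semiparametric lower bounds [13], and Proposition 2 adopts the structure-agnostic viewpoint of [2]. Gaining a small advantage by memorizing a sample goes back to weak learning [8]. Memorization has been linked to accuracy in [6] and, at the population level, to fairness metrics in [10]. The second-moment argument in Theorem 3 is adapted from [4, 7].

**Notation.** Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the fixed parameters $d,\beta,H,p,t,\Pi,\pi_1,L$ introduced below. They never depend on $n$, $\varepsilon$ or $u$. Integrals are with respect to Lebesgue measure, and $|A|$ is the volume of $A$.

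## 2 Defining the sample complexity of stable prediction

### 2.1 Background and preliminaries

Let $(X,G,Y)\sim\mathcal D$, with $X\in\mathcal X=[0,1]^d$ and $G,Y\in\{0,1\}$. As in the importance weights of [14], the proportions $p_g=\mathbb P(G=g)$ are known. We write $p=p_1\in(0,1)$.

A predictor is a measurable map $h:\mathcal X\to[0,1]$, with risk $R(h)=\mathbb E\,\ell(h(X),Y)$. The loss takes values in $[0,1]$, and is convex and $L$-Lipschitz in its first argument, with $L\ge1$. For any bounded function $h$, set
$$r_g(h)=\mathbb E[h(X)\mid G=g],\qquad \gamma(h)=r_1(h)-r_0(h).$$

Let $\mathcal D_\pi$ be obtained from $\mathcal D$ by changing $\mathbb P(G=1)$ to $\pi$ and keeping the law of $(X,Y)$ given $G$. The prediction rate under $\mathcal D_\pi$ is $\Phi(h;\pi)=r_0(h)+\pi\gamma(h)$, so we call $\gamma(h)$ the slope. Fix a target $t\in(0,1)$ and a law $\Pi$ on $[0,1]$ with mean $\mu$ and variance $V>0$. The constraint functional of [14] is
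$$\mathcal C_\Pi(h;t)=\mathbb E_{\pi\sim\Pi}(\Phi(h;\pi)-t)^2=V\gamma(h)^2+\big(r_0(h)+\mu\gamma(h)-t\big)^2.\tag{1}$$

**Definition 1 (Feasibility).** A predictor is *feasible* for the budget $u\in(0,1]$ if $\mathcal C_\Pi(h;t)\le\delta$, where $\delta=Vu^2$.

The budget $u$ is denoted $\delta_0$ in [14]. By (1), a feasible predictor has demographic parity gap $|\gamma(h)|\le u$. By Cauchy–Schwarz, it also satisfies the deployment guarantee $|\Phi(h;\pi)-t|\le u\sqrt{V+(\pi-\mu)^2}\le u$ for all $\pi\in[0,1]$.

For $\beta>0$, put $l=\lceil\beta\rceil-1$ and $q=d/\beta$. Let $\|f\|_\beta$ be the maximum of the sup norms of the partial derivatives of order at most $l$ and the $(\beta-l)$-Hölder constants of those of order $l$. For $H\ge1$, let $\mathcal H$ be the set of predictors with $\|f\|_\beta\le H$.

### 2.2 Two benchmarks

**The original problem.** Its value is
$$\nu(\mathcal D)=\inf\{R(f):f\in\mathcal H\text{ feasible}\}.$$

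**The mixture problem.** Take the squared loss, and let $\eta_\pi(x)=\mathbb E_{\mathcal D_\pi}[Y\mid X=x]$. Fix $\pi_1,\dots,\pi_K\in[0,1]$ with $\pi_1\ne p$, which holds almost surely for the uniform draws of [14]. Let $h_1,\dots,h_{K+2}$ list the $\eta_{\pi_k}$ and the constants $0$ and $1$. The benchmark of [14] is
$$\bar\nu(\mathcal D)=\min\Big\{\sum_k\alpha_kR(h_k):\ \alpha\text{ in the simplex},\ \sum_k\alpha_kh_k\text{ feasible}\Big\}.$$
The *smooth model* $\mathcal M$ consists of the distributions with $\mathbb P(G=1)=p$ for which both densities of $X$ given $G$ lie in $[1/2,3/2]$ and $\eta_\pi\in\mathcal H$ for every $\pi\in[0,1]$.

**Definition 2 (Sample complexity).** A possibly randomized learner *succeeds* against a benchmark if, with probability at least $3/4$, it returns a feasible predictor whose risk exceeds the benchmark by at most $\varepsilon$.

- $n^\star(\varepsilon,u)$ is the least i.i.d. sample size with which some learner succeeds against $\nu(\mathcal D)$ for every $\mathcal D$ with $\mathbb P(G=1)=p$.
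- $n^\star_{\rm mix}(\varepsilon,u)$ is the least size with which some learner succeeds against $\bar\nu(\mathcal D)$ for every $\mathcal D\in\mathcal M$.

The output need not be smooth or be a mixture. Convexity of $\mathcal H$ and Jensen's inequality give $\nu\le\bar\nu$ on $\mathcal M$. Hence $n^\star_{\rm mix}\le n^\star$ for the squared loss.

## 3 From hidden group structure to lower bounds

Throughout this section the loss is the squared loss, $H$ is at least a constant $H_0(d,\beta,t)$, and $\varepsilon,u\le c_0$ for a small constant $c_0>0$.

### 3.1 Arbitrary learners

**Theorem 1 (Lower bounds).**

1. For every $q>0$, $\quad n^\star_{\rm mix}(\varepsilon,u)\gtrsim(\varepsilon u)^{-2}+\varepsilon^{-q}u^{-(q-1)}$.
2. For every $q>2$, $\quad n^\star(\varepsilon,u)\gtrsim\varepsilon^{-q}u^{-2}/\log(1/\varepsilon)$.

The main construction has two regions. In the first, lowering the slope by $\varepsilon u$ costs order $\varepsilon$ in risk. In the second, the regression function is almost zero, and the region is cut into $k\asymp(\varepsilon u)^{-q}$ cells. In a hidden half of these cells, group 1 is under-represented and the regression function has a bump of height about $\varepsilon u$. The bumps lower the slope of the benchmark by order $\varepsilon u$ at no cost.

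Since predictions are nonnegative, a learner can imitate this only by finding the hidden cells. Apart from rare positive labels, however, no observation makes its cell more likely to be a hidden one. The best candidates are the empty cells, and their advantage is only $O(n/k)$. A uniform surplus of group 1 of order $u$ cancels that advantage as long as $n\le uk$.

The same construction shows that the term $\rho_N/u$ of [14] is optimal under their abstract regression-rate assumption.

**Proposition 2 (Regression rates alone).** Remove the smoothness condition from $\mathcal M$. Instead, give the learner predictors $\hat\eta_k$ with $\max_k\mathbb E|\hat\eta_k(X)-\eta_{\pi_k}(X)|\le\rho_N$. There is $c>0$ such that, if $\varepsilon\le c\rho_N/u$, then for no sample size does a learner succeed against $\bar\nu$ on all such instances.

### 3.2 Smooth learners and stable learners

Following the idea of uniform stability [3], call a learner *$\kappa$-stable* if replacing one training point changes its output by at most $\kappa$ in sup norm, for every value of its random seed.

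**Theorem 3 (Restricted learners).** Let $q>2$. Suppose that a learner using $n$ observations succeeds against $\bar\nu$ on all of $\mathcal M$.

1. If its output always satisfies $\|\hat h\|_\beta\le H'$, then $n\gtrsim(\varepsilon u)^{-q}/H'$.
2. If it is $\kappa$-stable, then $n\kappa\gtrsim(\varepsilon u)^{-(q-1)}$.

The first statement covers empirical risk minimization over $\mathcal H$ and every convex mixture of estimators with bounded Hölder norm. For such learners the second row of the table cannot be improved.

**Links between the two notions of stability.** The authors of [14] distinguish distributional stability from algorithmic stability. The second statement shows that the two conflict. For $q\ge3$, a learner with the optimal sample size $n\asymp\varepsilon^{-q}u^{-(q-1)}$ must have $\kappa\gtrsim\varepsilon$. At fixed accuracy, the influence of one individual therefore cannot vanish as $u\to0$ and $n\to\infty$. Without the constraint, averaging a regression estimator over blocks of fixed size gives any fixed accuracy with $\kappa=O(1/n)$.

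## 4 Methodology: slope control with a single corrector

The risk needs to be resolved to precision $\varepsilon$, and the constraint to precision $\varepsilon u$. Uniform convergence learns the whole function at the finer precision. We learn it at the coarser one. Its remaining details matter only through the two numbers $r_0$ and $\gamma$, which we reproduce with a constant and one additional function.

### 4.1 Constructing the corrector

**Multiscale expansion.** At level $j\ge0$, partition $\mathcal X$ into $k_j=2^{jd}$ dyadic cubes. Put $a_j=2^{-j\beta}$, so that $k_j=a_j^{-q}$. For a cube $Q$ with lower corner $x_Q$, multiply $\mathbf 1_Q$ by each of the $D$ monomials of degree at most $l$ in $2^j(x-x_Q)$. Denote the resulting $[0,1]$-valued functions by $e_i$, $i\in I_j$, and their cubes by $Q_i$. There is a constant $B$ such that every $f\in\mathcal H$ has a uniformly convergent expansion
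$$f=\sum_{j\ge0}\sum_{i\in I_j}\theta_ie_i,\qquad|\theta_i|\le Ba_j\ \text{ for }i\in I_j.\tag{2}$$
Let $\varepsilon_1=c_1\varepsilon$, for a small constant $c_1$ fixed in Appendix B.3. Let $f_{\rm c}$ be the part of (2) with $a_j>\varepsilon_1$.

**Local votes.** Suppose that $3n$ observations are available. Draw $N\sim\mathrm{Poisson}(n)$ and use the first $N$ of them. If $N>2n$, set $\hat c=0$ instead.

For each index $i$, every point $(X,G)$ with $X\in Q_i$ casts an independent vote in $\{-1,1\}$ with conditional mean $(G-p)e_i(X)$. Let $v_i$ be the sign of the sum of these votes, with $\operatorname{sign}(0)=0$. Put
$$z_j=a_j/\varepsilon_1,\qquad J=\{j:u\le z_j\le1\},\qquad W_j=z_j^{1/4}+(u/z_j)^{1/2}.$$
The *corrector* is
$$\hat c=\sum_{j\in J}W_j\sum_{i\in I_j}v_ie_i.$$
Summing geometric series gives $\sum_{j\in J}W_j\le C$, and hence $\|\hat c\|_\infty\le C$. When $q\ge3$, $u$ is small and $n$ is of the optimal order, the finest cubes far outnumber the observations. On a cube containing one point, the vote is a noisy record of that individual's group.

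### 4.2 Empirical problem

Let $\mathcal F$ be the set of $[0,1]$-valued functions of the form
$$\sum_{j:\,a_j>\varepsilon_1}\sum_{i\in I_j}\theta_ie_i+\alpha\hat c+\alpha_0,\qquad|\theta_i|\le Ba_j,\quad|\alpha|,|\alpha_0|\le1.$$
Put $x_g(h)=r_g(h)-t$ and $\|x\|_\Pi^2=\mathbb E_\Pi((1-\pi)x_0+\pi x_1)^2$. Then $\mathcal C_\Pi(h;t)=\|x(h)\|_\Pi^2$ and $\|x\|_\Pi\le\|x\|_\infty$.

On the last $n$ observations, let $\hat R$ be the empirical risk, and let $\hat x_g(h)$ be the average of $\mathbf 1\{G=g\}(h(X)-t)/p_g$. With $\lambda=\varepsilon/(4L)$, the learner returns
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal F}\big\{\hat R(h):\ \|\hat x(h)\|_\Pi\le(1-\lambda/2)\sqrt\delta\big\}.\tag{3}$$
This is a convex program in $O(\varepsilon^{-q})$ variables. Its feasible set is compact and contains the constant $t$. It involves $\Pi$ only through $\mu$ and $V$, so no perturbation parameters are sampled.

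### 4.3 Convergence rates

**Proposition 4 (Surrogates).** Let $\varepsilon_1\in(0,1)$ and $n\ge20\,\varepsilon_1^{-q}u^{-\max(2,q-1)}$. There is a constant $C_2$, independent of $\varepsilon_1$, such that the following holds with probability at least $0.9$. For every $f\in\mathcal H$ there are $|\alpha|,|\alpha_0|\le C_2\varepsilon_1$ for which $\tilde f=f_{\rm c}+\alpha\hat c+\alpha_0$ satisfies
$$\|\tilde f-f\|_\infty\le C_2\varepsilon_1,\qquad\max_g|r_g(\tilde f)-r_g(f)|\le C_2\varepsilon_1u.$$

**Theorem 5 (Upper bound).** For every loss as in Section 2.1 and all $\varepsilon,u\in(0,1/2]$, the learner (3) shows that
$$n^\star(\varepsilon,u)\lesssim\varepsilon^{-\max(2,q)}\,u^{-\max(2,q-1)},$$
with an additional factor $\log^2(1/\varepsilon)$ when $q=2$.

Combining Theorems 1 and 5 with $n^\star_{\rm mix}\le n^\star$ gives the main result.

**Corollary 6 (Optimal sample complexity).** Under the conventions of Section 3,
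$$n^\star_{\rm mix}\asymp n^\star\asymp\begin{cases}(\varepsilon u)^{-2}&\text{if }d<2\beta,\\[2pt] \varepsilon^{-d/\beta}\,u^{-(d/\beta-1)}&\text{if }d\ge3\beta.\end{cases}$$
For $2\beta\le d<3\beta$, $n^\star$ is of order $\varepsilon^{-d/\beta}u^{-2}$ up to powers of $\log(1/\varepsilon)$.

The dependence on each parameter separately is settled for all $q$ and for both problems. At a fixed budget, the optimal excess risk is of order $n^{-1/\max(2,q)}$, up to a logarithm at $q=2$. At a fixed accuracy, the smallest attainable budget is of order $n^{-1/\max(2,q-1)}$. The bound of [14] gives $n^{-1/(q+2)}$ for both.

## 5 Conclusion and perspectives

The leading term in the risk bound of [14] is optimal if only a regression error is known. Under Hölder smoothness it can be improved polynomially, up to the limit given by Corollary 6. For $d\ge3\beta$, reaching that limit requires a learner that is neither smooth nor algorithmically stable.

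Two gaps remain in the range $2\le q<3$. We have not determined the logarithmic factors, nor the joint dependence on $(\varepsilon,u)$ for the mixture problem when $2<q<3$. Our results concern demographic parity for two groups, and the learner uses $\beta$ and $H$. Adaptation to unknown smoothness and lower bounds for equal opportunity are left open.

## Organization of the Supplementary Material

- Appendix A builds the hard distributions and proves the lower bounds.
- Appendix B analyses the corrector and proves the upper bound.

## A Proofs for Section 3

### A.1 The hard distributions

Fix a cube $A\subset\mathcal X$ and $C^\infty$ functions $b,w$ on $\mathcal X$, depending only on $d$ and $t$, such that:

- $0\le b\le1$, and $b=w=0$ on $A$;
- $1/4\le b\le3/4$ on the support of $w$;
- $\int b=t$, $\int w=-|A|$ and $\int bw=1$.

To obtain them, take $A$ and a disjoint closed ball, both small. Choose $b$ with integral $t$, zero on $A$, and nonconstant with values in $[1/4,3/4]$ on the ball. The functionals $\int w$ and $\int bw$ are linearly independent on smooth functions supported in the ball, so both values can be prescribed.

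A *pattern* is a pair $(\zeta,\psi)$ of functions vanishing outside $A$ such that
$$|\zeta|\le\tfrac14,\quad\int\zeta=0,\quad\psi\ge0,\quad\|\psi\|_\beta\le1,$$
$$m:=\int\psi\le\frac t4,\qquad\Gamma:=-\int\zeta\psi\in[0,u].$$
Given a pattern, define
$$\vartheta=\frac{t-\mu u-m}{t},\qquad\tau=\frac{u+\Gamma}{\vartheta+m},\qquad f=\vartheta b+\psi,\qquad s=\tau(w+\mathbf 1_A)+\zeta.$$
For small $u$ we have $1/2\le\vartheta\le\vartheta+m\le1$. Hence $u\le\tau\le4u$ and $|s|\le1/2$. Also $\int s=0$.

Put $\theta_0=\operatorname{sign}(p-\pi_1)/(32\|w\|_\infty)$ and $\Lambda=2(p-\pi_1)\theta_0>0$. Define $\mathcal D$ as follows. Let $\mathbb P(G=1)=p$, let $X$ have density $1+gs$ given $G=g$, and let
$$\mathbb E[Y\mid X,G=g]=f+\frac{(g-\pi_1)\theta_0w}{1+gs}.\tag{4}$$
This lies in $[1/16,13/16]$ on the support of $w$, and equals $f\in[0,1]$ elsewhere. The *muted* distribution $\mathcal D^0$ is the same, except that $Y=0$ whenever $X\in A$.

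**Lemma 7 (Reduction).** We have $\mathcal D\in\mathcal M$, and both $\bar\nu(\mathcal D)$ and $\nu(\mathcal D^0)$ are at most $R(f)$. Let $C_1=4(1+3/\Lambda)$, and suppose that
$$\Gamma=4C_1\varepsilon u,\qquad m\le\varepsilon.\tag{5}$$
Then, under either distribution, every feasible $h$ with $R(h)\le R(f)+\varepsilon$ satisfies
$$T(h):=\int_A(\tau+\zeta)h\le-\Gamma/2.$$

*Proof.* Under $\mathcal D_\pi$ the density of $X$ is $1+\pi s$. Since $s=\tau w$ on the support of $w$, (4) gives
$$\eta_\pi=f+\frac{(\pi-\pi_1)\theta_0w}{1+\pi\tau w}.$$
These functions have Hölder norm at most some $H_0(d,\beta,t)$. Thus $\mathcal D\in\mathcal M$ and $f=\eta_{\pi_1}\in\mathcal H$.

We have $\gamma(h)=\int sh$. In particular, $\gamma(f)=\tau(\vartheta+m)-\Gamma=u$, and $r_0(f)=\vartheta t+m=t-\mu u$. By (1), $f$ is feasible, which proves the bounds on the benchmarks.

Under $\mathcal D$ we have $2(1+ps)(\eta_p-f)=\Lambda w$. Expanding the square gives
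$$R(h)-R(f)\ge2\int(1+ps)(f-\eta_p)(h-f)=-\Lambda\int w(h-f).\tag{6}$$
Under $\mathcal D^0$ the right side has the additional term $2\int_A(1+ps)\psi(h-\psi)\ge-3m$. In both cases the risk condition implies $\int w(h-f)\ge-(\varepsilon+3m)/\Lambda$.

Feasibility gives
$$0\ge\gamma(h)-\gamma(f)=\tau\int w(h-f)+T(h)-\tau m+\Gamma.$$
Therefore $T(h)\le-\Gamma+C_1u(\varepsilon+m)\le-\Gamma/2$, by (5). ∎

### A.2 The parametric term

Take $\zeta=\psi=0$, so that $\tau\le2u$. Let $\mathcal D'\in\mathcal M$ be obtained by replacing $\tau$ with $(1+4\varepsilon/\Lambda)\tau$ in $s$ and in (4), keeping $f$ unchanged.

Suppose that $R(h)\le R(f)+\varepsilon$ under $\mathcal D$. By (6) and $h\ge0$,
$$\gamma(h)=u+\tau\int w(h-f)+\tau\int_Ah\ge(1-2\varepsilon/\Lambda)u.$$
Under $\mathcal D'$ the slope of $h$ is multiplied by $1+4\varepsilon/\Lambda$. For small $\varepsilon$ it then exceeds $u$, so $h$ is infeasible.

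A learner that succeeds on both distributions thus forces their $n$-fold products to be at total variation distance at least $1/2$. The feature densities are bounded below, and the label probabilities differ only where they lie in $[1/16,13/16]$. The likelihood ratio of one observation is therefore $1+O(\varepsilon u)$, and the Kullback–Leibler divergence is $O(\varepsilon^2u^2)$. Pinsker's inequality gives $n\gtrsim(\varepsilon u)^{-2}$.

For $q\le2$ this term dominates $\varepsilon^{-q}u^{-(q-1)}$, which proves Theorem 1 in that case. From now on, $q>2$.

### A.3 Hidden cells

Fix a $C^\infty$ function $0\le\varphi\le1$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Divide $A$ into $k$ congruent cubes $Q$, called cells, with $k^{1/d}$ an even integer. Let $\varphi_Q$ be $\varphi$ rescaled to $Q$.

A sum of such disjoint bumps with heights at most $a$ has Hölder norm at most $Cak^{1/q}$. For small $a$, we may therefore take $k\asymp a^{-q}$ and keep this norm at most $1$.

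Draw $\omega\in\{0,1\}^k$ uniformly among the vectors with $k/2$ ones. For $0<\sigma\le1/4$, set
$$\psi=a\sum_Q\omega_Q\varphi_Q,\qquad\zeta=\sigma\sum_Q(1-2\omega_Q)\mathbf 1_Q.$$
Then $m\asymp a$ and $\Gamma=\sigma m$. These numbers, $\tau$, and the distribution outside $A$ do not depend on $\omega$.

**Lemma 8 (Posterior comparison).** Let $\omega$ be a binary vector with a fixed number of ones, drawn with probability proportional to $\prod_Q\varrho_Q^{\omega_Q}$, where $\varrho_Q>0$. For $Q\ne Q'$,
$$\operatorname{Cov}(\omega_Q,\omega_{Q'})\le0,\qquad\mathbb E\omega_Q\le\max(1,\varrho_Q/\varrho_{Q'})\,\mathbb E\omega_{Q'}.$$

*Proof.* Let $j$ be the number of ones, and let $E_i$ be the elementary symmetric polynomials of the other weights. The probabilities $P_{11},P_{10},P_{01},P_{00}$ of the pair are proportional to
$$\varrho_Q\varrho_{Q'}E_{j-2},\quad\varrho_QE_{j-1},\quad\varrho_{Q'}E_{j-1},\quad E_j.$$
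The covariance is $P_{11}P_{00}-P_{10}P_{01}$. It is nonpositive because Newton's inequalities give $E_{j-2}E_j\le E_{j-1}^2$. The second claim follows from $P_{10}=(\varrho_Q/\varrho_{Q'})P_{01}$. ∎

Condition on the sample and on the learner's seed, so that $\hat h$ is fixed. Write $\mathbb E_*$ for the posterior expectation. Call a cell *exposed* if it contains a positive label, which forces $\omega_Q=1$. On the other cells the posterior has the form of Lemma 8, with
$$\varrho_Q=\prod_{i:X_i\in Q}\Big(\frac{1+\tau-\sigma}{1+\tau+\sigma}\Big)^{G_i}\big(1-a\varphi_Q(X_i)\big)\le1.\tag{7}$$
Under the muted distributions, no cell is exposed and the last factor is absent. In either case,
$$T(\hat h)=\sum_Q\big(\tau+\sigma(1-2\omega_Q)\big)\int_Q\hat h,\qquad0\le\int_Q\hat h\le\frac1k.\tag{8}$$
By Lemma 8, the posterior variance of $T(\hat h)$ is at most $\sigma^2/k$.

It suffices to choose parameters satisfying (5) and to prove
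$$\mathbb P\big(\mathbb E_*T(\hat h)\ge-\Gamma/4\big)\ge0.9.\tag{9}$$
Indeed, Lemma 7 and Chebyshev's inequality then bound the success probability, averaged over $\omega$, by
$$0.1+\frac{16\sigma^2}{k\Gamma^2}=0.1+\frac{16}{km^2}.$$
Since $km^2\asymp m^{2-q}$ and $m\le c_0$, this is below $3/4$ when $c_0$ is small.

**Proof of Theorem 1, first statement.** Use $\mathcal D$ with $\sigma=1/4$ and $m=16C_1\varepsilon u$. Then (5) holds and $k\asymp(\varepsilon u)^{-q}$. Suppose that $n\le uk$.

At least $(1-u)k$ cells are empty, and their posterior means sum to at most $k/2$. Some empty cell $Q'$ therefore satisfies
$$\mathbb E_*\omega_{Q'}\le\frac1{2(1-u)}\le\frac12+u.$$
As $\varrho_{Q'}=1$, (7) and Lemma 8 give the same bound for every unexposed cell. The coefficient of such a cell in (8) has posterior mean at least $\tau-u/2\ge0$.

The expected number of positive labels in $A$ is at most $3nm/2$. With probability at least $0.9$, at most $15nm$ cells are exposed. Their contribution to (8) is then at least
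$$-15\sigma nm/k\ge-15u\Gamma\ge-\Gamma/4.$$
This proves (9). Hence $n^\star_{\rm mix}>uk\asymp\varepsilon^{-q}u^{-(q-1)}$, and Appendix A.2 supplies the other term. ∎

**Proof of Theorem 1, second statement.** Use $\mathcal D^0$ with $\sigma=4C_1u$ and $m=\varepsilon$. Then (5) holds and $k\asymp\varepsilon^{-q}$. Let $c$ be a small constant.

If $u\log k>c$, the claimed bound is at most a constant times $\varepsilon^{-q}u^{-1}$, and it follows from the first statement. So suppose that $u\log k\le c$ and $n\le ck/(u^2\log k)$.

Let $N_Q$ count the points of group 1 in $Q$. Given $\omega$, these counts are binomial. Their means are at most $2n/k$ and differ by at most $2\sigma n/k$. By Bernstein's inequality and a union bound, with probability at least $0.9$,
$$\max_{Q,Q'}|N_Q-N_{Q'}|\le\frac{2\sigma n}k+C\Big(\sqrt{\frac{n\log k}k}+\log k\Big)\le\frac{C'\sqrt c}u,$$
where $C'$ does not depend on $c$.

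We have $\log\frac{1+\tau+\sigma}{1+\tau-\sigma}\le3\sigma$. On this event, for $c$ small enough, all pairs of cells satisfy
$$\varrho_Q/\varrho_{Q'}\le\exp(12C_1C'\sqrt c)\le1+\frac1{4C_1}=1+\frac u\sigma.$$
Some cell has posterior mean at most $1/2$. Lemma 8 then gives $\mathbb E_*\omega_Q\le(1+u/\sigma)/2$ for every $Q$. Each coefficient in (8) has posterior mean at least $\tau-u\ge0$, which proves (9). ∎

**Proof of Proposition 2.** Use the construction for the first statement of Theorem 1, with the same $a$. Apart from ensuring $\psi\le1$, the bound $\|\psi\|_\beta\le1$ served only to verify smoothness. We may therefore take $k$ so large that $uk\ge n$ and $km^2\ge160$.

Give the learner $\hat\eta_j=\eta_{\pi_j}-\psi$ for $j\le K$. These predictors do not depend on $\omega$, so the posterior is unchanged and the learner still fails. Their error is $\mathbb E\psi(X)\le3m/2=24C_1\varepsilon u$. This is at most $\rho_N$ if $c=1/(24C_1)$. ∎

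### A.4 Proof of Theorem 3

Fix a nonzero $C^\infty$ function $\chi$, supported in $[1/4,3/4]^d$, with $|\chi|\le1$ and orthogonal to all polynomials of degree at most $l$. Let $\chi_Q$ be its rescaled copies. With independent uniform signs $\xi_Q$, use the pattern
$$\zeta=\frac14\sum_Q\xi_Q\chi_Q,\qquad\psi=a\sum_Q(\varphi_Q-\xi_Q\chi_Q).$$
Here $m=a|A|\int\varphi$ and $\Gamma=\frac a4|A|\int\chi^2$. Choose $a\asymp\varepsilon u$ so that (5) holds, and $k\asymp a^{-q}$ so that $\|\psi\|_\beta\le1$.

Let $S=\sum_Q\xi_Q\int\chi_Q\hat h$. Since $T(\hat h)\ge S/4$, Lemma 7 shows that $|S|\ge2\Gamma$ with probability at least $3/4$. Moreover, $k^{-1/2}\asymp a^{q/2}$ and $\Gamma\asymp a$. For small $c_0$ we thus have
$$\mathbb E|S|\ge\Gamma,\qquad k^{-1/2}\le\Gamma/2.\tag{10}$$

The probability of each cell does not depend on $\xi$. Condition on the learner's seed, on the observations outside $A$, and on the cell containing each remaining observation. The blocks formed by $\xi_Q$ and the $n_Q$ observations in $Q$ are then independent, and each $\xi_Q$ is uniform.

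**Smooth learners.** Taylor's theorem and the vanishing moments of $\chi$ give
$$\Big|\int\chi_Q\hat h\Big|\le CH'k^{-1/q}/k\le C'H'a/k.$$
At most $n$ cells are nonempty. The signs of the empty cells are independent of $\hat h$, so their contribution to $S$ has second moment at most $1/k$. Hence $\mathbb E|S|\le C'H'an/k+k^{-1/2}$. By (10), $n\gtrsim k/H'\asymp(\varepsilon u)^{-q}/H'$.

**Stable learners.** Let $\hat h^{Q}$ be the output when each observation in $Q$ is replaced by a fixed point. Define $\hat h^{Q,Q'}$ in the same way for two cells. Put
$$U_Q=\xi_Q\int\chi_Q\hat h^{Q},\qquad U_{Q,Q'}=\xi_Q\int\chi_Q\hat h^{Q,Q'}.$$
Stability gives $|S-\sum_QU_Q|\le\kappa n/k$ and $|U_Q-U_{Q,Q'}|\le\kappa n_{Q'}/k$.

For $Q\ne Q'$, each of the products $U_{Q,Q'}U_{Q'}$, $U_QU_{Q',Q}$ and $U_{Q,Q'}U_{Q',Q}$ contains a uniform sign that is independent of its other factors. All three have mean zero, so
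$$\mathbb E[U_QU_{Q'}]=\mathbb E\big[(U_Q-U_{Q,Q'})(U_{Q'}-U_{Q',Q})\big]\le\kappa^2n_Qn_{Q'}/k^2.$$
Together with $|U_Q|\le1/k$, this yields $\mathbb E(\sum_QU_Q)^2\le1/k+(\kappa n/k)^2$. Thus $\mathbb E|S|\le2\kappa n/k+k^{-1/2}$. By (10), $\kappa n\ge\Gamma k/4\asymp(\varepsilon u)^{-(q-1)}$. ∎

## B Details and proofs for Section 4

### B.1 Auxiliary results

To obtain (2), let $T_jf$ be, on each cube of level $j$, the Taylor polynomial of degree $l$ of $f$ at the lower corner. Put $T_{-1}f=0$. Then $\|f-T_jf\|_\infty\le Ca_j$. On each cube of level $j$, $T_jf-T_{j-1}f$ is therefore a polynomial of degree at most $l$ bounded by $Ca_j$. Equivalence of norms for such polynomials on the unit cube bounds its rescaled coefficients by $Ba_j$, and telescoping gives (2).

We analyse the votes as if $N$ observations were always available. This differs from the actual procedure with probability $\mathbb P(N>2n)\le1/n$. Put
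$$P_i=\mathbb P(X\in Q_i),\qquad g_i=\mathbb E[(G-p)e_i(X)]=p(1-p)\gamma(e_i),\qquad\Delta_i=\sqrt{P_i/n}+1/n.$$

**Lemma 9 (One vote).** For all $y\in[0,1]$,
$$\mathbb E[v_ig_i]\ge\tfrac1{48}\big(y|g_i|-y^2\Delta_i\big),\qquad\operatorname{Var}(v_ig_i)\le3P_i/n.$$

*Proof.* The case $g_i=0$ is trivial, and by symmetry we may assume $g_i>0$. The number $M$ of votes is Poisson with mean $\bar M=nP_i$. Given $M$, the votes are i.i.d. signs with mean $x=g_i/P_i$. Let $F_M(x)$ be the expected sign of their sum.

For $M=2j+1$, differentiating the binomial tail gives
$$F_M'(x)=M\binom{2j}j4^{-j}(1-x^2)^j\ge0.$$
Since $\binom{2j}j4^{-j}\ge(2M)^{-1/2}$, the derivative is at least $\sqrt{M/8}$ for $x^2\le1/M$. Also $F_M(0)=0$. For an even number of votes, the sign of the sum is the average of the signs obtained by deleting one vote, so $F_{2j+2}=F_{2j+1}$. Consequently, for all $M$,
$$F_M(x)\ge\tfrac14\min(1,x\sqrt M).$$

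If $\bar M\le1$, then $\mathbb P(M\ge1)\ge\bar M/2$. If $\bar M\ge1$, the Paley–Zygmund inequality gives $\mathbb P(M\ge\bar M/2)\ge1/8$. In both cases,
$$\mathbb Ev_i\ge\frac1{48}\min\Big(1,\frac{x\bar M}{1+\sqrt{\bar M}}\Big)=\frac1{48}\min(1,g_i/\Delta_i).$$
The first claim follows because $\min(g_i,g_i^2/\Delta_i)\ge yg_i-y^2\Delta_i$.

The numbers of positive and negative votes are independent Poisson variables with means $\bar M(1\pm x)/2$. Chernoff's bound gives
$$\mathbb P(v_i\ne1)\le e^{-\bar M(1-\sqrt{1-x^2})}\le e^{-\bar Mx^2/2}.$$
Hence $\operatorname{Var}(v_ig_i)\le4P_i^2x^2e^{-\bar Mx^2/2}\le8P_i/(en)\le 3P_i/n$. ∎

### B.2 Proof of Proposition 4

Let $\Sigma=\sum_{j\in J}z_j\sum_{i\in I_j}|\gamma(e_i)|$ and $q'=\max(3,q)$. For $j\in J$, the assumption on $n$ and the bounds $u\le z_j\le1$ give
$$\frac{k_j}n\le u^{q'-1}z_j^{-q'}\le\frac{u^2}{z_j^3}.$$
By Cauchy–Schwarz, $\sum_{i\in I_j}\Delta_i\le D(\sqrt{k_j/n}+k_j/n)$. It follows that
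$$\frac{z_j^2}{W_j}\sum_{i\in I_j}\Delta_i\le\frac{Du}{W_j}\Big(\sqrt{z_j}+\frac u{z_j}\Big)\le DuW_j.$$
Apply Lemma 9 at level $j$ with $y=z_j/W_j\le1$, multiply by $W_j$, and sum over $i$ and $j$. This gives
$$\mathbb E\gamma(\hat c)\ge c\Sigma-Cu.$$

For a fixed level and a fixed monomial, the $v_i$ are independent, because the sample size is Poisson and the cubes are disjoint. By Lemma 9 and the triangle inequality, the standard deviation of $\gamma(\hat c)$ is at most $C\sum_{j\in J}W_j/\sqrt n\le C'u$. Apply Chebyshev's inequality at five standard deviations, and account for the event $N>2n$. With probability at least $1-\frac1{25}-\frac1{20}>0.9$,
$$\Sigma\le C\big(|\gamma(\hat c)|+u\big).$$

On this event, take any $f\in\mathcal H$. By (2), $\|f-f_{\rm c}\|_\infty\le C\varepsilon_1$, and the levels with $a_j<\varepsilon_1u$ have total sup norm at most $C\varepsilon_1u$. Therefore
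$$|\gamma(f-f_{\rm c})|\le B\varepsilon_1\Sigma+C\varepsilon_1u\le C'\varepsilon_1\big(|\gamma(\hat c)|+u\big).$$
So some $|\alpha|\le C'\varepsilon_1$ satisfies $|\gamma(f-f_{\rm c}-\alpha\hat c)|\le C'\varepsilon_1u$.

Take $\alpha_0=r_0(f-f_{\rm c}-\alpha\hat c)$. Since constants have slope zero, $r_0(\tilde f)=r_0(f)$ and $|r_1(\tilde f)-r_1(f)|\le C'\varepsilon_1u$. Since $\|\hat c\|_\infty\le C$, both $|\alpha_0|$ and $\|\tilde f-f\|_\infty$ are $O(\varepsilon_1)$. ∎

### B.3 Proof of Theorem 5

Choose $c_1\in(0,1)$ so that $C_2\varepsilon_1\le\lambda\min(t,1-t,\sqrt V/4)$. Let $n$ be a sufficiently large constant times the bound in the theorem. Then Proposition 4 applies.

**Uniform deviations.** Conditionally on $\hat c$, the class $\mathcal F$ is fixed. The bounds on its coefficients show that its expected Rademacher complexity is at most
$$\frac C{\sqrt n}+\sum_{j:\,a_j>\varepsilon_1}Ba_j\sum_{i\in I_j}\sqrt{\frac{P_i}n}\le\frac{C'}{\sqrt n}\Big(1+\sum_{j:\,a_j>\varepsilon_1}a_j^{1-q/2}\Big).$$
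The last sum is $O(1)$ for $q<2$, $O(\log(1/\varepsilon))$ for $q=2$, and $O(\varepsilon^{1-q/2})$ for $q>2$. By the choice of $n$, the complexity is an arbitrarily small constant multiple of $\varepsilon u$. Symmetrization, the contraction inequality and Markov's inequality give, with probability at least $0.9$,
$$\sup_{h\in\mathcal F}\max\big\{|\hat R(h)-R(h)|,\ \|\hat x(h)-x(h)\|_\infty\big\}\le\lambda\sqrt\delta/4.\tag{11}$$
With probability at least $0.8$, both (11) and the conclusion of Proposition 4 hold. We work on this event.

**Constraint.** By (3) and (11), $\|x(\hat h)\|_\Pi\le(1-\lambda/4)\sqrt\delta$. Thus $\hat h$ is feasible.

**Risk.** Let $f\in\mathcal H$ be feasible, let $\tilde f$ be its surrogate, and put $h^\circ=(1-\lambda)\tilde f+\lambda t$. The choice of $c_1$ ensures that $h^\circ$ takes values in $[0,1]$, and its coefficients satisfy the bounds defining $\mathcal F$. Hence $h^\circ\in\mathcal F$. Moreover,
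$$\|x(h^\circ)\|_\Pi\le(1-\lambda)\sqrt\delta+C_2\varepsilon_1u\le(1-3\lambda/4)\sqrt\delta.$$
By (11), $h^\circ$ satisfies the constraint in (3). Since $\|h^\circ-f\|_\infty\le2\lambda$,
$$R(\hat h)\le R(h^\circ)+\lambda\sqrt\delta/2\le R(f)+2L\lambda+\lambda/2\le R(f)+\varepsilon.$$
Taking the infimum over feasible $f\in\mathcal H$ gives $R(\hat h)\le\nu(\mathcal D)+\varepsilon$. ∎
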